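\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{as}{Assumption}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\Sh}{\hat{\Sigma}}
\newcommand{\bh}{\hat{\beta}}
\newcommand{\fn}{\frac{1}{n}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pr}{\textup{P}}
\newcommand{\E}{\textup{E}}
\newcommand{\gcv}{\textup{GCV}}
\newcommand{\loo}{\textup{LOO}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\ve}{\varepsilon}
\newcommand{\pto}{\xrightarrow{p}}
\allowdisplaybreaks

\title{A Necessary and Sufficient Lindeberg Condition for Uniform Consistency of Generalized Cross-Validation in High-Dimensional Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when generalized cross-validation (GCV) is uniformly consistent for the prediction risk of ridge regression, with the number of covariates proportional to the sample size. No regression model is imposed, only second moments are assumed, and the covariance may have diverging eigenvalues. The tuning parameter may be negative, zero, or arbitrarily large. For a class of designs that includes i.i.d.\ entries with finite variance, uniform consistency in probability is equivalent to a Lindeberg condition. The size of the specification error plays no role. GCV can also tune optimally without being consistent. For i.i.d.\ covariates, it does so for every response with a bounded second moment if and only if their tails are $o(t^{-4})$. Under a finite fourth moment of the design entries, we characterize almost sure uniform consistency as well.
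\end{abstract}

\noindent\textbf{Keywords}: Ridge regression, generalized cross-validation, model misspecification, heavy tails, Lindeberg condition.

\section{Introduction}
Ridge regression \citep{hk1970} adds a quadratic penalty to least squares. It remains a standard predictor when the number of covariates $p$ is comparable to the sample size $n$. Its accuracy is governed by one tuning parameter, whose best value can be zero or negative when $p>n$ \citep{kls2020,wu2020}.

That value depends on the unknown distribution of the data. A common way to estimate it is generalized cross-validation (GCV), due to \citet{cw1978} and \citet{ghw1979}. GCV modifies leave-one-out cross-validation (LOOCV) by replacing every leverage with the average leverage. Its classical theory concerns in-sample loss \citep{l1986}.

For the out-of-sample risk in high dimensions, uniform consistency of GCV was studied by \citet{hmrt2022} and \citet{pwrt2021} in a correctly specified linear model. In that model, \citet{sd2026} recently obtained quantitative bounds on compact sets of positive penalties, assuming bounded fourth moments. \citet{lgh2026} analyzed LOOCV for more general spectral filters under eighth moments.

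There are two kinds of results for misspecified models. Those of the first kind allow a general response but restrict its tails. \citet{prt2022} and \citet{bdkpt2025} require more than four moments of the response and of the design entries. The nonasymptotic bounds of \citet{ms2024} require concentrated features and control of the growth of the moments of the target. The second kind is due to \citet{s2026}, who asks only for a bounded second moment of the regression function. In exchange, the second moment of the specification error must tend to zero, and the noise and the design entries still need more than four moments. All of these conditions are sufficient ones, and none covers a nonvanishing specification error with only two moments.

This paper gives the exact condition. Write the covariate vector as $x=\Sigma^{1/2}z$ and the response as $y$. Assuming only second moments, we prove that GCV is uniformly consistent in probability if and only if
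\begin{equation}\label{L}
\E\big[y^2\,1\{y^2>\ve n\ \text{ or }\ \|z\|^2>p+\ve n\}\big]\to0\qquad\text{for every }\ve>0.
\end{equation}
In particular, uniform integrability of $y^2$ suffices, however large the specification error is. We also replace the usual bound on the largest eigenvalue of $\Sigma$ by a bound on its trace, allow dependent entries in $z$, and remove the upper limit on the tuning parameter.

We then show that tuning can succeed when \eqref{L} fails. If the design entries have tails of order $o(t^{-4})$, the error of GCV is asymptotically a random constant that does not depend on the tuning parameter. GCV then tunes optimally for \emph{every} response with a bounded second moment. This tail condition cannot be weakened. Finally, we characterize almost sure consistency. The theorem of \citet{s2026} is stated almost surely, and we show by an example that it can fail in that mode. Its version in probability is a special case of our first theorem.

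Section 2 defines the estimator and the two criteria. Section 3 states the assumptions and the results, Section 4 works out examples, and Section 5 concludes. All proofs are in the appendix.

\section{Model, GCV, and Prediction Risk}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_A^2=v^TAv$, and $a_+=\max(a,0)$. The symbol $\preceq$ denotes the positive semidefinite order, and $A^+$ is the Moore--Penrose inverse.

For each $n$, let $(x_i,y_i)$, $i=0,1,\ldots,n$, be i.i.d.\ copies of $(x,y)\in\mathbb R^p\times\mathbb R$. Their law may change with $n$, and $p/n\to\gamma\in(0,\infty)$. Observation $0$ is the test point. The others form the design matrix $X\in\mathbb R^{n\times p}$ and the response vector $Y\in\mathbb R^n$. With $\Sh=X^TX/n$, the ridge estimator and its smoother matrix are
\[
\bh_\lambda=\fn(\Sh+\lambda I_p)^+X^TY,\qquad S_\lambda=\fn X(\Sh+\lambda I_p)^+X^T .
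\]
We set $\bh_\infty=0$ and $S_\infty=0$. Define
\[
\hat R(\lambda)=\fn\|Y-X\bh_\lambda\|^2,\qquad \theta(\lambda)=1-\fn\tr S_\lambda,\qquad \gcv(\lambda)=\frac{\hat R(\lambda)}{\theta(\lambda)^2}.
\]
When $X$ has rank $n$, $\gcv(0)$ is defined by continuity. The prediction risk is
\[
R(\lambda)=\E[(y_0-x_0^T\bh_\lambda)^2\mid X,Y].
\]
The candidate set is $\Lambda=[\ul,\infty]$. Let $\hat\lambda$ and $\lambda^*$ be any minimizers of $\gcv$ and $R$ over $\Lambda$.

Our analysis is organized around the quantities
\[
m_n=\fn\|Y\|^2,\qquad \Delta_n=m_n-\E y^2,\qquad D(\lambda)=\gcv(\lambda)-R(\lambda)-\Delta_n .
\]
Note that $D(\infty)=0$. Since $\Delta_n$ does not depend on $\lambda$, it has no effect on $\hat\lambda$, and
\begin{equation}\label{regret}
0\le R(\hat\lambda)-R(\lambda^*)\le2\sup_{\lambda\in\Lambda}|D(\lambda)|.
\end{equation}
Discarding such a common term is a familiar idea in model selection; see \citet{l1986} and \citet{w2020}. Here the common term need not be small.

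\section{Theoretical Results}
We work under the following assumptions.

\begin{as}\label{a1}
$\sup_n\E y^2<\infty$.
\end{as}

\begin{as}\label{a2}
$x=\Sigma^{1/2}z$, where $z=(\zeta_1,\ldots,\zeta_p)^T$ satisfies $\E zz^T=I_p$. There are positive constants $C_{\min}$ and $C_\Sigma$ such that $\Sigma\succeq C_{\min}I_p$ and $\tr\Sigma\le C_\Sigma n$.
\end{as}

\begin{as}\label{a3}
(a) The variables $(v^Tz)^2$ are uniformly integrable over all $n$ and all unit vectors $v$. (b) For every $\ve>0$,
\[
n\sup_{0\preceq A\preceq I_p}\pr(z^TAz<\tr A-\ve n)\to0 .
\]
\end{as}

Assumption \ref{a1} is all that we ask of the response. Assumption \ref{a2} allows eigenvalues of order $p$. Assumption \ref{a3} is related to the conditions that \citet{y2016} and \citet{ct2018} use to study sample covariance spectra. Part (b) concerns only lower tails, and for this reason it requires no higher moments.

\begin{lem}\label{lem1}
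Suppose that $\zeta_1,\ldots,\zeta_p$ are independent with mean zero and variance one, and that the $\zeta_j^2$ are uniformly integrable over $j$ and $n$. Then Assumption \ref{a3} holds. For large $n$, the supremum in (b) is at most $e^{-cn}$, where $c>0$ depends on $\ve$.
\end{lem}

Independence is not required in general. By Markov's inequality, (b) holds whenever $\sup_A\E(z^TAz-\tr A)^4=o(n^3)$, so every vector that obeys a Hanson--Wright inequality is covered. We say that the design has \emph{i.i.d.\ entries} if the $\zeta_j$ are independent copies of one variable $\zeta$, not depending on $n$, with mean zero and variance one.

Next we specify the lower endpoint of $\Lambda$. Let $s_{\min}$ be the $\min(n,p)$th largest eigenvalue of $\Sh$.

\begin{as}\label{a4}
Either $\ul>0$, or else $\ul\le0$, $\gamma\ne1$, and $\pr(s_{\min}+\ul\ge c_0)\to1$ for some $c_0>0$.
\end{as}

Thus $\Lambda$ may come within any fixed distance of the first pole of $\bh_\lambda$. Let $Z$ be the matrix with rows $z_i^T$. For i.i.d.\ entries and $\gamma\ne1$, \citet{t2015} proved that the smallest singular value of $Z/\sqrt n$ tends to $|1-\sqrt\gamma|$, with no moment beyond the second. Hence every $\ul>-C_{\min}(1-\sqrt\gamma)^2$ is admissible for such designs.

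Without a model there is no useful split into bias and variance, so we compare both criteria with LOOCV. For $\lambda>0$, let $\bh_{-i}$ minimize $n^{-1}\sum_{j\ne i}(y_j-x_j^T\beta)^2+\lambda\|\beta\|^2$, and put $\loo(\lambda)=n^{-1}\sum_i(y_i-x_i^T\bh_{-i})^2$. Then
\[
D(\lambda)=\{\loo(\lambda)-R(\lambda)-\Delta_n\}+\{\gcv(\lambda)-\loo(\lambda)\}.
\]
The first component is always negligible.

\begin{lem}\label{lem2}
Suppose that Assumptions \ref{a1}--\ref{a3} hold. Let $\lambda=\lambda_n$ be nonrandom with $\inf_n\lambda_n>0$. Then $\loo(\lambda)-R(\lambda)-\Delta_n\pto0$.
\end{lem}

The second component is asymptotically nonpositive. Its size is determined by the share of $\|Y\|^2$ carried by unusually long covariate vectors. Define
\[
\xi_i=\frac{\|z_i\|^2-p}{n},\qquad H_n=\fn\sum_{i=1}^ny_i^2\min\{1,(\xi_i)_+\}.
\]

\begin{lem}\label{lem3}
Under the conditions of Lemma \ref{lem2}, there is a constant $C$ such that
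\[
-CH_n-o_p(1)\le D(\lambda)\le o_p(1).
\]
If $\lambda\in(0,\infty)$ is fixed, then $D(\lambda)\pto0$ if and only if $H_n\pto0$.
\end{lem}

The next lemma passes from single positive values to the whole candidate set.

\begin{lem}\label{lem4}
Suppose that Assumptions \ref{a1}--\ref{a4} hold and $H_n\pto0$. Then $\sup_{\lambda\in\Lambda}|D(\lambda)|\pto0$.
\end{lem}

These lemmas lead to the main theorem.

\begin{thm}\label{thm1}
Suppose that Assumptions \ref{a1}--\ref{a4} hold. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\sup_{\lambda\in\Lambda}|\gcv(\lambda)-R(\lambda)|\pto0$.
\item[(ii)] $\gcv(\lambda)-R(\lambda)\pto0$ for at least one fixed $\lambda\in(0,\infty)$.
\item[(iii)] The Lindeberg condition \eqref{L} holds.
\end{enumerate}
In particular, (i) holds if $y^2$ is uniformly integrable over $n$.
\end{thm}

The theorem names the only two ways in which consistency can fail. A nonvanishing part of $\E y^2$ may come from responses of order $\sqrt n$ or larger. Alternatively, it may come from observations whose leverage is far above the average. The sign in Lemma \ref{lem3} prevents these two effects from cancelling. The first effect is harmless for tuning, and the next theorem determines when the second is absent for all responses.

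\begin{thm}\label{thm2}
Suppose that Assumptions \ref{a2}--\ref{a4} hold.
\begin{enumerate}
\item[(a)] Assume that
\begin{equation}\label{shell}
n\,\pr(\|z\|^2>p+\ve n)\to0\qquad\text{for every }\ve>0.
\end{equation}
Then, for every response satisfying Assumption \ref{a1},
\[
\sup_{\lambda\in\Lambda}|\gcv(\lambda)-R(\lambda)-\Delta_n|\pto0\qquad\text{and}\qquad R(\hat\lambda)-R(\lambda^*)\pto0 .
\]
\item[(b)] Let the design have i.i.d.\ entries. If $t^4\pr(|\zeta|>t)\to0$ as $t\to\infty$, then \eqref{shell} holds. If this tail condition fails and $\Sigma=I_p$, there are functions $f_n$ with $\E f_n(x)^2\le1$ such that, for $y=f_n(x)$, the difference $R(\hat\lambda)-R(\lambda^*)$ does not converge to zero in probability.
\end{enumerate}
\end{thm}

For almost sure statements, the designs for different $n$ must be defined jointly. We use the usual infinite array. The responses for different $n$ may be coupled in any way.

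\begin{thm}\label{thm3}
Let $Z$ be the upper left $n\times p$ corner of an infinite array of i.i.d.\ variables with mean zero, variance one, and finite fourth moment. Suppose that Assumptions \ref{a1} and \ref{a2} hold and that $\ul>-C_{\min}(1-\sqrt\gamma)^2$. Then
\[
\sup_{\lambda\in\Lambda}\frac{|\gcv(\lambda)-R(\lambda)-\Delta_n|}{1+m_n}\xrightarrow{a.s.}0 .
\]
Consequently, $\sup_{\lambda\in\Lambda}|\gcv(\lambda)-R(\lambda)|\xrightarrow{a.s.}0$ if and only if $\Delta_n\xrightarrow{a.s.}0$.
\end{thm}

If $\sup_n\E|y|^{4+\eta}<\infty$ for some $\eta>0$, Rosenthal's inequality gives $\E|\Delta_n|^{2+\eta/2}=O(n^{-1-\eta/4})$, so $\Delta_n\to0$ almost surely. Theorem \ref{thm3} therefore contains the squared error case of \citet{prt2022} for this array.

\begin{rem}
By Lemma \ref{lem2}, LOOCV is consistent at a fixed positive $\lambda$ if and only if $\Delta_n\pto0$. By Lemma \ref{lem3}, GCV and LOOCV are asymptotically equivalent there if and only if $H_n\pto0$. The equivalence of the two criteria shown by \citet{pwrt2021} can thus fail for designs with heavier tails; see Example \ref{ex4}.
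\end{rem}

\section{Examples}

\begin{ex}[The misspecified linear model]
Under Assumptions \ref{a1}--\ref{a4}, let $y=f(x)+e$, where $\E(e\mid x)=0$ and $e^2$ is uniformly integrable. Let $x^T\beta_0$ be the linear projection of $f(x)$, and let $\delta=f(x)-x^T\beta_0$ be the specification error. Since $\|\beta_0\|_\Sigma^2\le\E y^2$, the variable $(x^T\beta_0+e)^2$ is uniformly integrable and hence $x^T\beta_0+e$ satisfies \eqref{L}. Condition \eqref{L} is preserved under sums and differences, because
\[
(a+b)^21\{|a+b|>t\}\le4a^21\{|a|>t/2\}+4b^21\{|b|>t/2\}.
\]
So GCV is uniformly consistent if and only if \eqref{L} holds with $\delta$ in place of $y$. The condition $\E\delta^2\to0$ of \citet{s2026} is a special case. The simulations in that paper use $\Sigma=I_p+\rho\boldsymbol1\boldsymbol1^T$. This matrix violates the eigenvalue bound assumed there, but it satisfies Assumption \ref{a2}.
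\end{ex}

\begin{ex}[Optimal tuning without consistency]
Let $x=z\sim N(0,I_p)$ and
\[
y=x^T\beta+\pi_n^{-1/2}1\{|\zeta_1|>q_n\}+e,\qquad \pi_n=\pr(|\zeta_1|>q_n)\to0,
\]
with $\|\beta\|$ bounded and independent noise $e\sim N(0,1)$. Here $\E\delta^2=1$, and $\E|\delta|^{2+\eta}\to\infty$ for every $\eta>0$. By Theorem \ref{thm1}, GCV is uniformly consistent if and only if $n\pi_n\to\infty$. By Theorem \ref{thm2}, it tunes optimally for every sequence $\pi_n$.
\end{ex}

\begin{ex}[Failure of almost sure convergence]\label{ex3}
Take a standard Gaussian array, $\Sigma=I_p$, $p=2n$, and an independent i.i.d.\ sequence $e_i\sim N(0,1)$. Let $f(x)=\sqrt n\,1\{|\zeta_p|>q_n\}$, where $\pr(|\zeta_p|>q_n)=n^{-2}$. Then $\beta_0=0$ and $\E\delta^2=1/n$, so all assumptions of \citet{s2026} hold. Even $\E y^4$ is bounded.

Let $N_n$ count the $i\le n$ with $f(x_i)\ne0$. The $N_n$ depend on different columns of the array, so they are independent, and $\pr(N_n\ge1)\sim1/n$. Almost surely, $N_n\ge1$ infinitely often. Since $\max_{i\le n}|e_i|=o(\sqrt n)$, we also have $\Delta_n=N_n(1+o(1))+o(1)$. Theorem \ref{thm3} now gives
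\[
\limsup_{n\to\infty}\ \inf_{\lambda\in\Lambda}\{\gcv(\lambda)-R(\lambda)\}\ge1\qquad\text{almost surely}.
\]
The step that fails in \citet{s2026} is the passage from $\E\delta^2\to0$ to $n^{-1}\sum_i\delta_i^2\to0$ almost surely.
\end{ex}

\begin{ex}[LOOCV is consistent but GCV is not]\label{ex4}
Take i.i.d.\ entries with $\pr(|\zeta|>t)\sim ct^{-3}$. Let $F_n=\{p+3n\le\|z\|^2\le p+26n\}$ and $y=1_{F_n}/\pr(F_n)^{1/2}$. By \eqref{Fn} below, $\pr(F_n)$ is at least of order $n^{-1/2}$. Hence $\Delta_n\pto0$, whereas $H_n=m_n\pto1$. At every fixed $\lambda>0$, LOOCV is consistent and GCV is not.
\end{ex}

\section{Conclusion}
In proportional dimension, uniform consistency of GCV for ridge regression is decided by the Lindeberg condition \eqref{L}, and the degree of misspecification is irrelevant. For design entries with tails of order $o(t^{-4})$, optimal tuning needs nothing from the response beyond a bounded second moment, and this threshold is exact. Our theorems give no rates of convergence. In that respect they complement the bounds of \citet{ms2024} and \citet{sd2026}, which hold under stronger assumptions.

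\appendix
\section*{Appendix}
By rescaling, we assume $\E y^2\le1$, and we write $m=m_n$. The letters $C$ and $c$ denote positive constants, and $\E_0$ is expectation over the test point. We use the inequalities of Hoeffding, Bennett, Bernstein and McDiarmid, together with symmetrization and contraction, as given in \citet{blm2013}. For $\lambda>0$, put
\[
Q=(\Sh+\lambda I_p)^{-1},\qquad \tau(\lambda)=\fn\tr(\Sigma Q)\in[0,C_\Sigma/\lambda].
\]
For $B\subset\{1,\ldots,n\}$, let $\Sh_{-B}=n^{-1}\sum_{i\notin B}x_ix_i^T$, and let $\bh_{-B}$ minimize
\[
J_{-B}(\beta)=\fn\sum_{i\notin B}(y_i-x_i^T\beta)^2+\lambda\|\beta\|^2 .
\]

We record two consequences of Assumption \ref{a3}. Let $\omega(\pi)$ be the supremum of $\E[(v^Tz)^21_F]$ over all $n$, unit vectors $v$, and events $F$ with $\pr(F)\le\pi$. By part (a), $\omega(\pi)\to0$ as $\pi\to0$. Next, for $0\preceq A\preceq I_p$, the variable $z^TAz-\tr A$ has mean zero and is at least $-p$. Part (b) therefore gives
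\begin{equation}\label{wc}
\sup_{0\preceq A\preceq I_p}\E|z^TAz-\tr A|=2\sup_{0\preceq A\preceq I_p}\E(\tr A-z^TAz)_+=o(n).
\end{equation}
In particular, $\E|\xi_1|\to0$.

Two auxiliary lemmas are needed. The first replaces the upper bound on the eigenvalues of $\Sigma$. Its proof follows the small-ball method of \citet{km2015}.

\begin{lem}\label{lem5}
Under Assumptions \ref{a2} and \ref{a3}(a), there is a constant $K\ge1$ such that the event
\[
\mathcal E=\{\Sigma\preceq K(\Sh_{-B}+I_p)\text{ for all }B\text{ with }|B|\le3\sqrt n\}
\]
has probability at least $1-e^{-cn}$ for large $n$.
\end{lem}

\begin{proof}
Choose $t$ such that $\psi(u)=\min(u^2,t^2)$ satisfies $\E\psi(v^Tz)\ge3/4$ for all unit $v$ and all $n$. Fix $B$, let $k=n-|B|\ge n/2$, and let $V=\{\beta:\|\beta\|_\Sigma=1,\ \|\beta\|\le r\}$. As $\psi$ is $2t$-Lipschitz, symmetrization and contraction give
\[
\E\sup_{\beta\in V}\Big\{\E\psi(x^T\beta)-\frac1k\sum_{i\notin B}\psi(x_i^T\beta)\Big\}\le4t\,r\sqrt{\tr(\Sigma)/k}\le\frac14
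\]
for a small constant $r$. By McDiarmid's inequality, the supremum exceeds $1/2$ with probability at most $\exp(-k/(8t^4))$. When it does not, $\beta^T\Sh_{-B}\beta\ge1/8$ on $V$. Every other $\beta$ with $\|\beta\|_\Sigma=1$ has $\|\beta\|^2>r^2$. Take $K=\max(8,r^{-2})$ and a union bound over the $\exp(O(\sqrt n\log n))$ sets $B$.
\end{proof}

Suppose that $\lambda\ge\lambda_0>0$, and put $K_0=K/\min(1,\lambda_0)$. On $\mathcal E$, for $|B|\le3\sqrt n$,
\begin{equation}\label{basic}
\Sigma\preceq K_0(\Sh_{-B}+\lambda I_p),\qquad
\|\beta-\bh_{-B}\|_\Sigma^2\le K_0\{J_{-B}(\beta)-J_{-B}(\bh_{-B})\}.
\end{equation}
Taking $\beta=0$ gives $\|\bh_{-B}\|_\Sigma^2\le K_0m$.

The second auxiliary lemma is deterministic. It uses analytic continuation, a standard device in random matrix theory, to reach zero and negative values of $\lambda$.

\begin{lem}\label{lem6}
Let Assumption \ref{a2} hold. Consider a realization of the data along a sequence of sample sizes on which $\mathcal E$ holds eventually. If $\ul\le0$, suppose also that $\gamma\ne1$ and that $s_{\min}+\ul\ge c_0>0$ eventually. Assume that for every rational $\lambda\ge1$,
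\[
D(\lambda)/(1+m)\to0\qquad\text{and}\qquad\theta(\lambda)\{1+\tau(\lambda)\}\to1 .
\]
Then $D/(1+m)\to0$ uniformly on $[\ul,L]$ for every finite $L$.
\end{lem}

\begin{proof}
Let $s_0=0$ if $\ul>0$, and $s_0=c_0-\ul$ otherwise. The half-plane $U=\{\operatorname{Re}\lambda>-s_0\}$ contains $[\ul,\infty)$. On any compact subset of $U$,
\begin{equation}\label{re}
c(1+s)\le\operatorname{Re}(s+\lambda)\le|s+\lambda|\le C(1+s)\qquad\text{for all }s\ge s_0 .
\end{equation}
Take a singular value decomposition $X/\sqrt n=\sum_j\sqrt{s_j}\,u_jv_j^T$ with all $s_j>0$, so that $s_j\ge s_0$. Then
\[
\bh_\lambda=\frac1{\sqrt n}\sum_j\frac{\sqrt{s_j}}{s_j+\lambda}\,(u_j^TY)\,v_j
\]
is analytic on $U$. On compact subsets, $\mathcal E$ and \eqref{re} give
\[
\|\Sigma^{1/2}\bh_\lambda\|^2\le Km\max_j\frac{s_j(1+s_j)}{|s_j+\lambda|^2}\le Cm .
\]
Thus $R(\lambda)=\E y^2-2\E[yx]^T\bh_\lambda+\bh_\lambda^T\Sigma\bh_\lambda$ is analytic and locally $O(1+m)$. We show the same for GCV in two cases.

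Suppose that $\ul>0$ or $\gamma>1$. Then all $n$ eigenvalues of $XX^T/n$ are at least $s_0$. With $G=(XX^T/n+\lambda I_n)^{-1}$, we have
\[
\gcv(\lambda)=\frac{Y^TG^2Y/n}{(\tr G/n)^2}.
\]
By \eqref{re}, the numerator is $O(m)$ and $\operatorname{Re}\tr G/n\ge c\,\theta(1)$ on compact sets. Moreover, $\liminf\theta(1)\ge1/(1+C_\Sigma)$.

Suppose instead that $\ul\le0$ and $\gamma<1$. Then all $p$ eigenvalues of $\Sh$ are at least $s_0$. Hence $\theta$, $\tau$ and $Y^T(I_n-S_\lambda)^2Y/\{n(1+m)\}$ are analytic on $U$ and locally bounded, uniformly in $n$. By Vitali's theorem, $\theta(1+\tau)\to1$ locally uniformly. So $|\theta|\ge c$ on any given compact set for large $n$.

In both cases, choose an open rectangle that contains $[\ul,L]\cup[1,2]$ and has compact closure in $U$. For large $n$, the functions $D/(1+m)$ are analytic and uniformly bounded there. Vitali's theorem gives the result.
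\end{proof}

\begin{proof}[Proof of Lemma \ref{lem1}]
For $t\ge2$, write $z=z'+z''$, where
\begin{equation}\label{split}
\zeta_j'=\zeta_j1\{|\zeta_j|\le t\}-\E[\zeta_j1\{|\zeta_j|\le t\}] .
\end{equation}
Let $\eta(t)=\sup_{n,j}\E[\zeta_j^21\{|\zeta_j|>t\}]$, which tends to zero. For a unit vector $v$, independence gives $\E(v^Tz')^4\le3(2t)^4$ and $\E(v^Tz'')^2\le\eta(t)$. Hence $\E[(v^Tz)^21_F]\le Ct^2\pr(F)^{1/2}+2\eta(t)$ for every event $F$. This proves (a).

For (b), let $\mathcal J=\{j:|\zeta_j|>t\}$. By Hoeffding's inequality, $|\mathcal J|\le2p/t^2$ except with exponentially small probability. Condition on such a set $\mathcal J$ and on $(\zeta_j)_{j\in\mathcal J}$. The remaining coordinates are independent and bounded by $t$. Their variances are at least $1-\eta'(t)$, where $\eta'(t)\to0$ as $t\to\infty$.

Let $\mu$ be the conditional mean of the whole vector $z$. Let $\Pi$ be the orthogonal projection onto $(A^{1/2}\mu)^\perp$, and put $\tilde A=A^{1/2}\Pi A^{1/2}$. Then $0\preceq\tilde A\preceq A$, $\tilde A\mu=0$, and $\tr\tilde A\ge\tr A-1$. Therefore
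\[
z^TAz\ge(z-\mu)^T\tilde A(z-\mu).
\]
The conditional mean of the right side is at least $\tr A-1-|\mathcal J|-\eta'(t)p$. This exceeds $\tr A-\ve n/2$ for a large fixed $t$ and all large $n$. The vector $z-\mu$ has independent centered coordinates bounded by $2t$, and $\|\tilde A\|\le1$. By the Hanson--Wright inequality \citep{rv2013}, the right side deviates from its mean by more than $u$ with probability at most $2\exp[-c\min\{u^2/(t^4p),u/t^2\}]$. Take $u=\ve n/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}]
We clip the loss and apply the second moment argument for stable algorithms of \citet{dw1979} and \citet{be2002}. Put
\[
\ell_i(\beta)=(y_i-x_i^T\beta)^2-y_i^2=(x_i^T\beta)^2-2y_ix_i^T\beta,\qquad\hat\ell_i=\ell_i(\bh_{-i}).
\]
We must show that $n^{-1}\sum_i\hat\ell_i-\E_0\ell_0(\bh_\lambda)\pto0$.

If $\|\beta\|_\Sigma\le M$, the Cauchy--Schwarz inequality gives
\[
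\E[|\ell_0(\beta)|1_F]\le M^2\omega(\pr(F))+2M\omega(\pr(F))^{1/2}.
\]
So these losses are uniformly integrable, although $y^2$ need not be. By \eqref{basic}, all the norms $\|\bh_{-i}\|_\Sigma$ and $\|\bh_\lambda\|_\Sigma$ are at most $M$ outside an event of probability $K_0/M^2+o(1)$. Multiply the $i$th term below by $1\{\|\bh_{-i}\|_\Sigma\le M\}$, use the independence of $\bh_{-i}$ and $(x_i,y_i)$, and apply Markov's inequality. This gives $n^{-1}\sum_i|\hat\ell_i|=O_p(1)$ and, for each $\ve>0$,
\begin{equation}\label{ui}
\lim_{t\to\infty}\limsup_{n\to\infty}\pr\Big(\fn\sum_i|\hat\ell_i|1\{|\hat\ell_i|>t\}>\ve\Big)=0 .
\end{equation}
The same limit holds with $\E_0[|\ell_0(\bh_\lambda)|1\{|\ell_0(\bh_\lambda)|>t\}]$ in place of the average. It therefore suffices to prove the claim for the losses $\phi(\ell)$, where $\phi$ clips to a fixed interval $[-t,t]$.

Let $B'=B\cup\{j\}$, where $j\notin B$ and $|B'|\le2$. Since $J_{-B}(\bh_{-B})\ge J_{-B'}(\bh_{-B'})$, \eqref{basic} gives, on $\mathcal E$,
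\begin{equation}\label{stab}
\|\bh_{-B'}-\bh_{-B}\|_\Sigma^2\le\frac{K_0}n(y_j-x_j^T\bh_{-B'})^2=O_p(1/n).
\end{equation}
We also have
\begin{equation}\label{lip}
\E_0|\ell_0(\beta)-\ell_0(\beta')|\le\|\beta-\beta'\|_\Sigma\,(\|\beta\|_\Sigma+\|\beta'\|_\Sigma+2).
\end{equation}
Let $g_i=\phi(\hat\ell_i)-\E_0\phi(\ell_0(\bh_{-i}))$. Define $g_1'$ and $g_2'$ in the same way with $\bh_{-\{1,2\}}$ as the estimator. Given observations $3,\ldots,n$, these two variables are independent and centered, so $\E g_1'g_2'=0$. By \eqref{stab}, \eqref{lip} and boundedness, $\E|g_i-g_i'|\to0$ for $i=1,2$. Hence
\[
\E\Big(\fn\sum_ig_i\Big)^2\le\frac{4t^2}n+|\E g_1g_2|\to0 .
\]
The same facts give $\E|\E_0\phi(\ell_0(\bh_{-1}))-\E_0\phi(\ell_0(\bh_\lambda))|\to0$. By exchangeability, this completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem3}]
Put $A_i=\Sigma^{1/2}(\Sh_{-i}+\lambda I_p)^{-1}\Sigma^{1/2}$ and $h_i=z_i^TA_iz_i/n$. The Sherman--Morrison formula gives $1-(S_\lambda)_{ii}=1/(1+h_i)$ and
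\[
\gcv(\lambda)=\fn\sum_iw_i^2(y_i^2+\hat\ell_i),\qquad w_i=\frac1{\theta(1+h_i)} .
\]
On $\mathcal E$, we have $A_i\preceq K_0I_p$. The matrix $A_i-\Sigma^{1/2}Q\Sigma^{1/2}$ is positive semidefinite of rank at most one, so $0\le\tr A_i-n\tau\le K_0$.

Condition on all observations but the $i$th. Whenever $A_i\preceq K_0I_p$, apply Assumption \ref{a3}(b) to $A_i/K_0$ and to $I_p-A_i/K_0$. A union bound shows that for each $\ve>0$, with probability tending to one,
\begin{equation}\label{W}
-\ve\le h_i-\tau\le K_0\xi_i+\ve\qquad\text{for all }i .
\end{equation}
For $\ve<1$, the nonnegative ratios $(1+\tau)/(1+h_i)$ then lie between $1-K_0(\xi_i)_+-\ve$ and $1/(1-\ve)$. Their average is $\theta(1+\tau)$, and $\E|\xi_1|\to0$. Therefore
\begin{equation}\label{theta}
\theta(1+\tau)\pto1,
\end{equation}
and, uniformly in $i$,
\begin{equation}\label{wi}
-o_p(1)\le1-w_i^2\le2K_0\min\{1,(\xi_i)_+\}+o_p(1).
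\end{equation}
By \eqref{ui} and $\E|\xi_1|\to0$, we have $n^{-1}\sum_i|\hat\ell_i|\min\{1,(\xi_i)_+\}\pto0$. Hence $n^{-1}\sum_i(w_i^2-1)\hat\ell_i\pto0$. Together with Lemma \ref{lem2}, this yields
\begin{equation}\label{exp}
D(\lambda)=-\fn\sum_iy_i^2(1-w_i^2)+o_p(1).
\end{equation}
The two-sided bound follows from \eqref{wi} and $m=O_p(1)$.

Now fix $\lambda\in(0,\infty)$ and assume $D(\lambda)\pto0$. We want to show that a long vector $z_i$ has a small weight $w_i$. With heavy tails, $A_i$ is not bounded below, so we first remove the directions in which it is small. Fix $\ve>0$ and $L>0$. Let $W_i=n^{-1}\sum_{j\ne i}z_jz_j^T$, and let $\Pi_i$ be its spectral projection for eigenvalues above $L$. Then
\[
A_i=(W_i+\lambda\Sigma^{-1})^{-1}\succeq a(I_p-\Pi_i),\qquad a=(L+\lambda/C_{\min})^{-1}.
\]
Put $\rho_i=\|\Pi_iz_i\|^2/\|z_i\|^2$, with $\rho_i=0$ if $z_i=0$. Since $\Pi_i\preceq W_i/L$ and $\E W_i\preceq I_p$, we have $\E(\rho_i\mid x_i,y_i)\le1/L$.

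Apply Assumption \ref{a3}(b) as before, now to $\{A_i-a(I_p-\Pi_i)\}/K_0$. With probability tending to one,
\[
h_i-\tau\ge\frac an\{(1-\rho_i)\|z_i\|^2-p\}-\frac{a\ve}4\qquad\text{for all }i .
\]
Choose $\eta>0$, independent of $L$, such that $(1-\eta)(p+\ve n)-p\ge\ve n/2$ for large $n$. If $\xi_i>\ve$ and $\rho_i\le\eta$, then $h_i-\tau\ge a\ve/4$. As $\tau$ is bounded, \eqref{theta} shows that with probability tending to one, $1-w_i^2$ exceeds a positive constant for all such $i$. By \eqref{exp} and the lower bound in \eqref{wi},
\[
\fn\sum_iy_i^21\{\xi_i>\ve,\ \rho_i\le\eta\}\pto0 .
\]
The average $n^{-1}\sum_iy_i^21\{\rho_i>\eta\}$ has expectation at most $1/(L\eta)$. Letting $L\to\infty$ gives $n^{-1}\sum_iy_i^21\{\xi_i>\ve\}\pto0$. Since $H_n$ is at most this quantity plus $\ve m$, we obtain $H_n\pto0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem4}]
By Lemma \ref{lem3}, Lemma \ref{lem5}, \eqref{theta} and Assumption \ref{a4}, every subsequence has a further subsequence along which the hypotheses of Lemma \ref{lem6} hold almost surely. As $m=O_p(1)$, we get $\sup_{[\ul,L]}|D|\pto0$ for every finite $L$.

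It remains to treat $[L,\infty]$. We take $L=N^4$ for a large integer $N$, and constants below do not depend on $N$. Let $\beta_\lambda=(\Sigma+\lambda I_p)^{-1}\E[xy]$ and $r(\lambda)=\E(y-x^T\beta_\lambda)^2$. Then $\|\beta_\lambda\|_\Sigma\le1$, and $r$ is continuous and nondecreasing on $[L,\infty]$ with values in $[0,1]$.

We first compare $\bh_\lambda$ with $\beta_\lambda$ for a nonrandom $\lambda=\lambda_n\ge L$. Put $u=y-x^T\beta_\lambda$. Since $\E[xu]=\lambda\beta_\lambda$,
\[
\bh_\lambda-\beta_\lambda=Q\Big(\fn\sum_ix_iu_i-\E[xu]\Big).
\]
Let $\tilde A=\Sigma(\Sigma+\lambda I_p)^{-1}$, whose trace is at most $C_\Sigma n/L$. Define the event $F=\{z^T\tilde Az>(C_\Sigma+2)n/L\}$ and its copies $F_i$. By \eqref{wc}, $\pr(F)\to0$. Apply Assumption \ref{a3}(b) to $I_p-\tilde A$. With probability tending to one, $F_i$ implies $\xi_i>1/L$ for every $i$, and then
\[
\fn\sum_iu_i^21_{F_i}\le2LH_n+\frac2n\sum_i(x_i^T\beta_\lambda)^21_{F_i}=o_p(1).
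\]
Also, $\|\Sigma^{-1/2}\E[xu1_F]\|\le\omega(\pr(F))^{1/2}\to0$.

On $\mathcal E$, we have $\Sigma+\lambda I_p\preceq(K+1)Q^{-1}$ and $\Sigma\preceq KQ^{-1}$. Hence, for all vectors $v$ and $a$,
\[
\|Qv\|_\Sigma\le(K+1)\|(\Sigma+\lambda I_p)^{-1/2}v\|,\qquad\|QX^Ta/n\|_\Sigma^2\le K\|a\|^2/n .
\]
Splitting $u$ according to $F$ now gives $\|\bh_\lambda-\beta_\lambda\|_\Sigma\le(K+1)V_\lambda+o_p(1)$, where
\[
V_\lambda=\Big\|(\Sigma+\lambda I_p)^{-1/2}\Big(\fn\sum_ix_iu_i1_{F_i^c}-\E[xu1_{F^c}]\Big)\Big\| .
\]
By the definition of $F$, $\E V_\lambda^2\le n^{-1}\E[u^2z^T\tilde Az\,1_{F^c}]\le(C_\Sigma+2)/L$.

Choose nonrandom points $L=t_0\le t_1\le\cdots\le t_N=\infty$, depending on $n$, with $r(t_k)-r(t_{k-1})\le1/N$. We use the preceding bound, Lemma \ref{lem3} and \eqref{theta}. With probability at least $1-C/N-o(1)$, the event $\mathcal E$ holds and
\[
m\le N,\quad\theta(L)\ge1-\frac{2C_\Sigma}L,\quad\max_k|D(t_k)|\le\frac1N,\quad\max_k\|\bh_{t_k}-\beta_{t_k}\|_\Sigma\le\frac CN .
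\]
Work on this event. The root mean squared prediction error is $1$-Lipschitz in $\beta$ for the norm $\|\cdot\|_\Sigma$, so $|R(t_k)-r(t_k)|\le C/N$. Since $\theta$ increases to one and $\hat R\le m$, we have $|\gcv-\hat R|\le C/N$ on $[L,\infty]$. Consequently $|\hat R(t_k)-\Delta_n-r(t_k)|\le C/N$, and $\hat R(t_k)-\hat R(t_{k-1})\le C/N$.

Let $\lambda\in[t_{k-1},t_k]$. The function $\hat R$ is nondecreasing, so $|\gcv(\lambda)-\gcv(t_k)|\le C/N$. Apply the inequality $(a-b)^2\le a^2-b^2$ for $0\le b\le a$ to the eigenvalues of $I_n-S_{t_k}$ and $I_n-S_\lambda$. This gives
\[
\|\bh_\lambda-\bh_{t_k}\|_{\Sh}^2\le\hat R(t_k)-\hat R(\lambda)\le C/N .
\]
Moreover, $\|\bh_\lambda\|^2\le m/L$ on $[L,\infty]$. By $\mathcal E$, it follows that $\|\bh_\lambda-\bh_{t_k}\|_\Sigma^2\le C/N$, and so $|R(\lambda)-R(t_k)|\le C/\sqrt N$. We have shown that $\sup_{[L,\infty]}|D|\le C/\sqrt N$ with probability at least $1-C/N-o(1)$. Letting $N\to\infty$ finishes the proof.
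\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Assume (iii). For each $\ve>0$, we have $\E H_n\le\ve+\E[y_1^21\{\xi_1>\ve\}]$. Truncating $y^2$ at $\ve n$ gives
\[
\E|\Delta_n|\le\sqrt\ve+2\E[y^21\{y^2>\ve n\}].
\]
Thus $H_n\pto0$ and $\Delta_n\pto0$, and Lemma \ref{lem4} gives (i). Clearly (i) implies (ii).

Assume (ii). By Lemma \ref{lem3}, $\Delta_n=-D(\lambda)+o_p(1)\ge-o_p(1)$. Since $\Delta_n\ge-1$ and $\E\Delta_n=0$, bounded convergence gives
\[
\E|\Delta_n|=2\E(-\Delta_n)_+\to0 .
\]
Hence $m_n$ is uniformly integrable and $D(\lambda)\pto0$. Lemma \ref{lem3} then gives $H_n\pto0$.

The rest is the classical argument behind Raikov's theorem. Let $\tilde y_i$ be independent copies of $y_i$. The variables $y_i^2-\tilde y_i^2$ are symmetric, and their average tends to zero in probability. By L\'evy's inequality, $\max_i|y_i^2-\tilde y_i^2|/n\pto0$. That is, $n\pr(|y_1^2-\tilde y_1^2|>\ve n)\to0$ for all $\ve>0$. As $\pr(\tilde y_1^2\le2)\ge1/2$, we obtain $n\pr(y^2>\ve n)\to0$ for all $\ve>0$. Combined with $H_n\pto0$, this shows that
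\[
\fn\sum_iy_i^21\{y_i^2>\ve n\text{ or }\xi_i>\ve\}\pto0 .
\]
The left side is at most $m_n$, so its expectation tends to zero as well. This is \eqref{L}.

Finally, the event in \eqref{L} has probability tending to zero, by Markov's inequality and \eqref{wc}. So uniform integrability of $y^2$ implies \eqref{L}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Under \eqref{shell}, $H_n\le m\max_i(\xi_i)_+\pto0$. Part (a) follows from Lemma \ref{lem4} and \eqref{regret}.

The first claim of (b) is a rate in the weak law of the type studied by \citet{bk1965}, and we include a proof. The tail condition gives $\E|\zeta|^3<\infty$. With $b=\ve n/6$, it also gives $n\pr(\max_j\zeta_j^2>b)\to0$. The variables $\zeta_j^21\{\zeta_j^2\le b\}$ have means at most one, and their second moments sum to $V\le p\sqrt b\,\E|\zeta|^3=O(n^{3/2})$. By Bennett's inequality, their sum exceeds $p+\ve n$ with probability at most $\{eV/(b\ve n)\}^6=O(n^{-3})$. This proves \eqref{shell}.

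Now suppose that the tail condition fails and that $x=z$. Summing over dyadic intervals shows that $\limsup_{t\to\infty}t^4\pr(t<|\zeta|\le2t)>0$. Hence $\pi_n=\pr(2\sqrt n<|\zeta|\le5\sqrt n)$ is at least $c/n^2$ along a subsequence. Let $F_n=\{p+3n\le\|z\|^2\le p+26n\}$. This event occurs if one coordinate has absolute value in $(2\sqrt n,5\sqrt n]$, while the others are at most $2\sqrt n$ in absolute value and have a sum of squares within $n$ of $p$. Since $\E\zeta^2=1$, the requirement on the others has probability tending to one. Thus
\begin{equation}\label{Fn}
\pr(F_n)\ge(1-o(1))\,p\,\pi_n .
\end{equation}
From now on, $n$ runs along the subsequence, so that $n\pr(F_n)\ge c$. The weak law gives $\pr(F_n)\to0$. Put $y=1_{F_n}/\pr(F_n)^{1/2}$, and take $y=0$ for the remaining $n$.

Let $\mu=\E[xy]$, $\Omega=\E[y^2xx^T]$ and $\hat\mu=X^TY/n$. Then
\[
\|\mu\|^2\le\omega(\pr(F_n))\to0,\qquad\|\Omega\|\le\frac{\omega(\pr(F_n))}{\pr(F_n)}=o(n),\qquad\tr\Omega\le Cn .
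\]
It follows that
\[
\E\Big(\frac1{n^2}\sum_{i\ne j}y_iy_jx_i^Tx_j\Big)^2\le\frac{2\tr\Omega^2}{n^2}+\frac{4\mu^T\Omega\mu}n+\|\mu\|^4\to0 .
\]
The diagonal terms of $\|\hat\mu\|^2$ therefore give $\|\hat\mu\|^2\ge(p/n+3)m-o_p(1)$. Also $\E\|\hat\mu\|^2\le C$, and
\[
\E(x_1^T\hat\mu)^2\le\frac2{n^2}\E[y^2\|x\|^4]+2\E\|\hat\mu-x_1y_1/n\|^2\le C .
\]
Since $\E m=1$ and $\E m^2\le1+1/(n\pr(F_n))\le C$, the Paley--Zygmund inequality gives $\pr(m\ge1/2)\ge c$. So there is a constant $M$ such that, with probability bounded away from zero,
\[
\tfrac12\le m\le M,\quad(\gamma+2)m\le\|\hat\mu\|^2\le M^2,\quad\fn\|X\hat\mu\|^2\le M,\quad\fn\tr\Sh\le\gamma+1 .
\]
We may also assume that the event in Assumption \ref{a4} holds if $\ul\le0$.

On this event, apply $(1+s)^{-2}\le1-2s+3s^2$ to the eigenvalues of $XX^T/(nL)$, and apply Jensen's inequality to $\theta(L)$. For a sufficiently large constant $L\in\Lambda$,
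\[
\gcv(L)\le\Big(m-\frac{2(\gamma+2)m}L+\frac{3M}{L^2}\Big)\Big(1+\frac{\gamma+1}L\Big)^2\le m-\frac1{2L}.
\]
On the other hand, for $\lambda\in[L,\infty]$,
\[
\gcv(\lambda)\ge\hat R(\lambda)\ge m-2\hat\mu^T\bh_\lambda\ge m-2M\|\bh_\lambda\| .
\]
Hence $\|\bh_\lambda\|\ge1/(4LM)$ whenever $\lambda\ge L$ and $\gcv(\lambda)\le\gcv(L)$. This applies to $\lambda=L$, and it applies to $\hat\lambda$ if $\hat\lambda\ge L$. Since $\|\bh_\lambda\|$ is nonincreasing on $\Lambda$, we get $\|\bh_{\hat\lambda}\|\ge1/(4LM)$ in all cases. Therefore
\[
R(\hat\lambda)-R(\lambda^*)\ge R(\hat\lambda)-R(\infty)=\|\bh_{\hat\lambda}-\mu\|^2-\|\mu\|^2\ge(4LM)^{-2}-o(1)
\]
with probability bounded away from zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
We use the following facts about an i.i.d.\ array with mean zero, variance $\sigma^2$ and finite fourth moment. Almost surely, the largest singular value of its $n\times p$ corner, divided by $\sqrt n$, tends to $\sigma(1+\sqrt\gamma)$ \citep{ybk1988}. For $\gamma\ne1$, the smallest one, divided by $\sqrt n$, tends to $\sigma|1-\sqrt\gamma|$ \citep{by1993}. All statements below hold almost surely for large $n$. In particular, $\mathcal E$ holds, $\|Z\|\le C\sqrt n$, and $s_{\min}+\ul\ge c_0$ if $\ul\le0$.

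Fix $\eta\in(0,1)$. Split $Z=Z'+Z''$ as in \eqref{split}, with $t$ so large that the entries of $Z''$ have variance at most $\eta^2$. Then $\|Z''\|\le C\eta\sqrt n$. The entries of $Z'$ are bounded, and their variance lies in $[(1-\eta)^2,1]$. The constants $C$ do not depend on $\eta$. All $o(1)$ terms are uniform over the grid $\mathcal G=\{k/n:n\le k\le n^3\}$.

\emph{Step 1: reduction to LOOCV.} Hoeffding's inequality gives $\max_i\|z_i'\|^2\le p+o(n)$. Since $\|z_i\|\le\|z_i'\|+\|Z''\|$ and $\eta$ is arbitrary, $\max_i(\xi_i)_+\to0$. By Lemmas \ref{lem1} and \ref{lem5}, \eqref{W} fails with exponentially small probability. The Borel--Cantelli lemma then gives $\theta(1+\tau)\to1$ and $\max_i|w_i-1|\to0$, both uniformly on $\mathcal G$ and at every rational $\lambda\ge1$. Thus $\theta\ge\theta(1)\ge c$ on $[1,\infty]$. On $\mathcal G$, we obtain $\loo\le Cm$ and $|\gcv-\loo|=o(1)m$.

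\emph{Step 2: deleting blocks.} Partition $\{1,\ldots,n\}$ into blocks of sizes between $\sqrt n$ and $3\sqrt n$. Let $B(i)$ be the block containing $i$. For $\lambda\in\mathcal G$, put $b=\Sigma^{1/2}\bh_\lambda$, $b_B=\Sigma^{1/2}\bh_{-B}$ and $b_i=b_{\{i\}}$. By \eqref{basic}, their squared norms are at most $Km$. The normal equations give
\[
b-b_B=\Sigma^{1/2}(\Sh_{-B}+\lambda I_p)^{-1}\Sigma^{1/2}\,\fn\sum_{i\in B}z_i(y_i-x_i^T\bh_\lambda).
\]
Hence $\|b-b_B\|^2\le Cn^{-1}\sum_{i\in B}(y_i-x_i^T\bh_\lambda)^2$. Summing over blocks and over singletons, we get
\begin{equation}\label{blocks}
\sum_B\|b-b_B\|^2+\sum_i\|b-b_i\|^2\le Cm,\qquad\sum_i\|b_i-b_{B(i)}\|^2\le C\sqrt n\,m .
\end{equation}
Let $u_i=z_i^Tb_i$ and $v_i=z_i'^Tb_{B(i)}$. Both $b_i$ and $b_{B(i)}$ are independent of $z_i$. By Hoeffding's inequality, for all $i$ and all $\lambda\in\mathcal G$,
\[
|v_i|\le\|b_{B(i)}\|\log n,\qquad|z_i'^T(b_i-b_{B(i)})|\le\|b_i-b_{B(i)}\|\log n,
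\]
since each inequality fails with probability at most $2\exp(-c\log^2n)$. Now write
\[
u_i-v_i=z_i''^Tb+z_i''^T(b_i-b)+z_i'^T(b_i-b_{B(i)}).
\]
The bound on $\|Z''\|$ and \eqref{blocks} give $n^{-1}\sum_i(u_i-v_i)^2\le(C\eta^2+o(1))m$. Also $n^{-1}\sum_iu_i^2\le2m+2\loo\le Cm$. Since $\loo-m=n^{-1}\sum_i(u_i^2-2y_iu_i)$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{uv}
\Big|\loo-m-\fn\sum_i(v_i^2-2y_iv_i)\Big|\le(C\eta+o(1))m .
\end{equation}

\emph{Step 3: averaging within blocks.} Let $y_i^\circ=y_i1\{|y_i|\le n^{1/10}\}$. By the inequalities of Markov and Hoeffding, at most $2n^{4/5}$ indices have $y_i^\circ\ne y_i$. Hence
\[
\fn\sum_i|y_i-y_i^\circ|\,|v_i|\le\sqrt m\,(2n^{-1/5})^{1/2}\sqrt{Km}\,\log n=o(1)m .
\]
Condition on the observations outside a block $B$. If $b_B\neq0$, let $a=b_B/\|b_B\|$. For $i\in B$, the variables $(z_i'^Ta)^2$ are i.i.d., as are the variables $y_i^\circ z_i'^Ta$. Their subexponential norms are $O(n^{1/10})$. By Bernstein's inequality, each of the two block averages is within $n^{-1/10}$ of its mean, except with probability $2\exp(-cn^{1/10})$. So this holds simultaneously for all blocks and all $\lambda\in\mathcal G$.

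The means satisfy $|\E_0(z_0'^Ta)^2-1|\le2\eta$ and
\[
|\E_0[y_0^\circ z_0'^Ta]-\E[yz]^Ta|\le\eta+\pr(|y|>n^{1/10})^{1/4}\{\E_0(z_0'^Ta)^4\}^{1/4}=\eta+o(1).
\]
Therefore, up to an error of at most $(C\eta+o(1))(1+m)$, the average $n^{-1}\sum_i(v_i^2-2y_iv_i)$ equals
\[
\sum_B\frac{|B|}n\big(\|b_B\|^2-2\E[yz]^Tb_B\big).
\]
By \eqref{blocks}, $\sum_B(|B|/n)\|b_B-b\|^2\le Cm/\sqrt n$. So the last display differs from $\|b\|^2-2\E[yz]^Tb=R-\E y^2$ by $o(1)(1+m)$. Combine this with \eqref{uv} and Step 1, and let $\eta\to0$ along a sequence. We obtain $\max_{\mathcal G}|D|/(1+m)\to0$.

\emph{Step 4: leaving the grid.} For $\lambda\ge1$, we have $|\hat R'|\le2m$, $|\theta'|\le1$, $\theta\ge c$, and
\[
\|\partial_\lambda\bh_\lambda\|_\Sigma^2=\|Q\bh_\lambda\|_\Sigma^2\le K\|\bh_\lambda\|^2\le Km .
\]
Thus $D/(1+m)$ is $C$-Lipschitz on $[1,\infty)$, and it tends to zero uniformly on $[1,n^2]$. For $\lambda\ge n^2$, the bounds $\|\Sigma\|\le C_\Sigma n$ and $\|\Sh\|\le Cn$ give $\|S_\lambda\|\le C/n$ and $\|\bh_\lambda\|_\Sigma^2\le Cm/n$. Hence $|D|\le C(1+m)/\sqrt n$ there. Lemma \ref{lem6} covers $[\ul,1]$, which proves the first claim.

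If $\Delta_n\to0$, then $m$ is eventually bounded and uniform consistency follows. The converse holds because $\gcv(\infty)-R(\infty)=\Delta_n$.
\end{proof}

\end{document}
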